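# The probability that $k$ random points on the $n$-probability simplex can be made comparable by relabelling the outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic orders depend on how the outcomes are numbered. We ask when a single renumbering makes $k$ independent uniform points on the $n$-probability simplex, $n\ge2$, pairwise comparable. For first order stochastic dominance we show that, as $k\to\infty$, the probability of this event passes from $0$ to $1$ at
$$n=(k!)^2\Big(\frac{2}{\log k!}\Big)^k\exp\big(\Theta(k^{1/3}\log^{2/3}k)\big).$$
If the order of the points is prescribed, $k\to\infty$ and $n/k!\to\lambda$, the probability tends to $(1-e^{-\lambda})^2$. For the monotone likelihood ratio and hazard rate orders, it tends to $0$ as $n\to\infty$ already for $k=3$.

## 1 Introduction

Many structural theorems for partially observed Markov decision processes assume that a family of distributions, such as the rows of an observation matrix, is a chain in some stochastic order (see [10]). Fried [5] measured how restrictive such assumptions are. He showed that two independent uniform points on the $n$-probability simplex are comparable with probability $\frac2{n+1}$ under first order stochastic dominance, and with probability $\frac2{(n+1)!}$ under the monotone likelihood ratio order. Later work treats the hazard rate order [6], permutation invariant laws [3], meets and joins of many points [2], and majorization, where each point is sorted separately [9].

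When the outcomes have no natural order, the modeller may number them in any convenient way. Two points can then always be made comparable, by sorting their likelihood ratios. How many random points can one common numbering make comparable? We know of no earlier work on this question.

We answer it for $k$ independent uniform points. Put
$$n_k=(k!)^2\Big(\frac2{\log k!}\Big)^k=\Big(\frac{(2+o(1))\,k}{e^2\log k}\Big)^k,\qquad \kappa_k=k^{1/3}\log^{2/3}k.$$
As $k\to\infty$, the probability that some relabelling turns the points into a first order stochastic dominance chain tends to $0$ if $2\le n\le n_ke^{\kappa_k/100}$, and to $1$ if $n\ge n_ke^{200\kappa_k}$ (Theorem 3.9). This gives the main term of the threshold and the exact order of the correction to its logarithm. We do not determine the constant in that correction. If the order of the points is prescribed, the threshold moves to $k!$, and we find the limiting probability (Theorem 4.2). For the monotone likelihood ratio and hazard rate orders, even three points can rarely be made comparable when $n$ is large (Theorem 5.2).

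In a chain, the first and last outcomes rank the points in opposite orders, so a birthday count suggests a threshold near $\sqrt{k!}$. The true threshold is much larger, because the two ends of the numbering must also be continued inwards. We start them from two outcomes that are about $\frac12\log k$ times heavier than a typical one, and join them by the Steinitz lemma. Growth from a rare seed is familiar from bootstrap percolation [1]. The exponent $\frac13$ comes from a balance between area and entropy, as for the random walks in [8], and our estimates of that balance use the block method for small deviations [12].

The next section collects the notation and the known results that we need.

## 2 Preliminaries

Throughout, $k\ge2$, $N=n+1$ and logarithms are natural. For $y\in\mathbb R^k$ we write $|y|=\sum_i|y_i|$ and $y^*=(y_k,\dots,y_1)$, and we put $\mathbf 1=(1,\dots,1)$. An **exponential vector** is a vector of $k$ independent exponential variables of mean $1$.

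**Definition 2.1.** Let $X_1,\dots,X_k$ be independent uniform points on
$$\Delta^n=\{(x_0,\dots,x_n)\in\mathbb R_{\ge0}^{n+1}\mid x_0+\dots+x_n=1\}.$$

1. The indices $0,\dots,n$ are the **outcomes**. A **relabelling** applies the same permutation of the outcomes to all the points.
2. The **column** of the outcome $j$ is $v_j=N(X_{1,j},\dots,X_{k,j})$. Thus $\sum_jv_j=N\mathbf 1$.

The following comparison is essentially due to Diaconis and Freedman [4].

**Lemma 2.2.** *Let $M+1\le N/k$. The joint density of any $M$ columns is at most $(1-\frac{M+1}N)^{-k}\le4$ times that of $M$ independent exponential vectors.*

*Proof.* The $k$ rows are independent. In one row, the ratio of the two densities at a point whose $M$ entries sum to $t$ is
$$\rho(t)=e^t\Big(1-\frac tN\Big)_+^{N-M-1}\prod_{j=1}^M\Big(1-\frac jN\Big).\tag{1}$$
It is maximal at $t=M+1$, where
$$\log\rho(M+1)=\sum_{j=1}^M\log\Big(1-\frac jN\Big)-\int_0^{M+1}\log\Big(1-\frac tN\Big)dt\le-\log\Big(1-\frac{M+1}N\Big).\qquad\square$$

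**Definition 2.3.** Let $W=\{y\in\mathbb R^k\mid y_1\ge\dots\ge y_k\ge0\}$. For $1\le s\le\log k$, let $\nu_s$ be the law of the decreasing rearrangement of $k$ independent exponential variables of mean $s$, and put
$$V=\frac{(es)^k}{k!},\qquad \omega=(s^2k)^{1/3}.$$

The density of $\nu_s$ on $W$ is $k!\,s^{-k}e^{-|y|/s}$. Hence Lebesgue measure on $W$ satisfies
$$dy=Ve^{|y|/s-k}\,\nu_s(dy).\tag{2}$$
By Rényi's representation [13], a vector with law $\nu_s$ can be written as
$$y_i=s\sum_{l=i}^k\frac{E_l}{l},\qquad1\le i\le k,\tag{3}$$
where $(E_1,\dots,E_k)$ is an exponential vector.

**Lemma 2.4** ([11, Lemmas 5.4 and 5.5]). *If a real random variable has a log-concave density and variance $\sigma^2$, then its density is at most $1/\sigma$, and it falls on each side of its mean with probability at least $1/e$.*

Convolution preserves log-concavity, so this applies to nonzero linear combinations of the $E_l$.

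**Lemma 2.5** (Steinitz lemma, in the form of [7]). *Finitely many vectors of norm at most $1$ in a $d$-dimensional normed space, with sum $0$, can be ordered so that every partial sum has norm at most $d$.*

## 3 First order stochastic dominance

**Definition 3.1.** For $x,x'\in\Delta^n$, write $x\le_sx'$ if $\sum_{j\ge r}x_j\le\sum_{j\ge r}x'_j$ for every $r$. Let $P_{k,n}$ be the probability that some relabelling makes $X_1,\dots,X_k$ pairwise comparable under $\le_s$.

**Remark 3.2.** We have $X_1\le_s\dots\le_sX_k$ exactly when every head sum $v_0+\dots+v_j$ lies in $W$. Equivalently, $(v_j+\dots+v_n)^*\in W$ for every $j$. Pairwise comparability means that this holds after the points are suitably renumbered. In particular, two of the columns must be oppositely ordered. For example, no relabelling makes the three cyclic shifts of $(\frac12,\frac13,\frac16)$ pairwise comparable. The case $n=1$ is exceptional, since $P_{k,1}=1$.

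In the lemmas of this section and the next, $k$ exceeds a sufficiently large absolute constant. We begin with the obstruction. The first lemma says that a vector with law $\nu_s$ is unlikely to be close to any given vector.

**Lemma 3.3.** *For $1\le s\le\log k$ and every $x\in\mathbb R^k$,*
$$\int e^{-|y-x|/2}\,\nu_s(dy)\le e^{1-\omega/10}.$$

*Proof.* Let $\ell=\lceil9(k/s)^{2/3}\rceil$. The set $\{1,\dots,k\}$ contains $\lfloor k/\ell\rfloor\ge\omega/10-1$ disjoint blocks of $\ell$ consecutive indices. Let $I=\{a+1,\dots,a+\ell\}$ be one of them. In (3), condition on the $E_l$ with $l>a+\ell$. Then $Z_I=\sum_{i\in I}(y_i-x_i)$ is a constant plus
$$s\sum_{r=1}^{\ell}\frac{rE_{a+r}}{a+r},$$
whose variance is at least $s^2\ell^3/(3k^2)\ge243$. By Lemma 2.4, the conditional expectation of $e^{-|Z_I|/2}$ is at most $4/\sqrt{243}<1/e$.

We have $|y-x|\ge\sum_I|Z_I|$, and $Z_I$ depends only on the $E_l$ with $l\ge\min I$. Integrating out the blocks from left to right proves the claim. $\square$

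Next we show that, for small $N$, few sequences of columns accumulate a large mass while their partial sums stay in $W$.

**Lemma 3.4.** *Let $A=\frac12\log k!$, $s=A/k$, $\mu=\omega/50$ and $\beta=A+3s\mu$. Let $q_r$ be the probability that the partial sums $y^1,\dots,y^r$ of $r$ independent exponential vectors all lie in $W$ and satisfy $|y^{r-1}|<\beta\le|y^r|$, where $y^0=0$. Then, as $k\to\infty$, uniformly over $N$ with $NV\le e^\mu$,*
$$\sum_{r\ge1}N^rq_r=o\big(1/\sqrt{k!}\,\big).$$

*Proof.* The partial sums have joint density $e^{-|y^r|}$ on the set where $0\le y^1\le\dots\le y^r$ entrywise. By (2), on $W$ we have
$$N\,dy\le e^{\mu+(|y|-A)/s}\,\nu_s(dy).\tag{4}$$
Put $\alpha=A-s(\mu+1)$. Call a partial sum *low* if its norm is less than $\alpha$, and *middle* if its norm lies in $[\alpha,\beta)$. The sequence consists of $r_1\ge0$ low sums, then $r_2\ge0$ middle sums, and finally $y^r$. We attach one factor $N$ to each sum, and keep the entrywise inequalities only among the middle sums. The integral then factors.

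By (4), each low sum contributes at most $e^{-1}$. Summing over $r_1$ gives at most $2$.

Since $s\ge1$, the last sum contributes at most
$$\sup_{t\ge\beta}e^{-t+\mu+(t-A)/s}=e^{4\mu-\beta}.$$

The middle sums increase entrywise, so the norms of their consecutive differences add up to at most $\beta-\alpha$. We may therefore insert the factor
$$e^{(\beta-\alpha)/2}\prod_{t=r_1+2}^{r_1+r_2}e^{-|y^t-y^{t-1}|/2}\ge1.$$
For a middle sum, (4) gives $N\,dy\le e^{4\mu}\nu_s(dy)$. Integrate the middle sums from the last to the first. By Lemma 3.3, each one except the first contributes at most $e^{4\mu+1-\omega/10}\le e^{-1}$. The first contributes at most $e^{4\mu}$. Summing over $r_2\ge0$ gives at most $3e^{(\beta-\alpha)/2+4\mu}$.

As $\beta-\alpha=4s\mu+s$, we obtain
$$\sum_{r\ge1}N^rq_r\le6\exp\Big(-A-s\mu+\frac s2+8\mu\Big).$$
This is $o(e^{-A})$, because $s$ and $\mu$ both tend to infinity. $\square$

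The construction of a relabelling uses the following notions.

**Definition 3.5.** Let $L=6\log N$.

1. A finite sequence of vectors is an **opening** if all its partial sums lie in $W$ and its total $y$ satisfies $y_i-y_{i+1}\ge2kL$ for $1\le i<k$. It is a **closing** if applying $y\mapsto y^*$ to each of its terms gives an opening.
2. A set $S\subseteq W$ is **$p$-fertile**, where $0<p\le1$, if there are Borel sets $S=S_0,S_1,\ldots\subseteq W$ such that for every $t\ge0$ and $y\in S_t$,
$$P[y+v\in S_{t+1}]\ge p\qquad\text{and}\qquad y_i-y_{i+1}\ge t/k^2\quad(1\le i<k),$$
where $v$ is an exponential vector.

**Lemma 3.6.** *With probability at least $1-k/N^2$, all entries of all columns are at most $L$. If this holds and two disjoint sets of columns form an opening and a closing, then some relabelling gives $X_1\le_s\dots\le_sX_k$.*

*Proof.* A given entry exceeds $L$ with probability $(1-L/N)_+^{N-1}\le N^{-3}$, which gives the first claim.

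Let $Dy=(y_i-y_{i+1})_{i<k}$. Then $\|Dv_j\|_\infty\le L$ and $\sum_jDv_j=0$. Let $f$ and $g$ be the totals of the opening and the closing. All entries of $Df$ and of $-Dg$ are at least $2kL$.

Suppose that $m\ge1$ columns remain. Their images under $D$ sum to $-Dg-Df$. Subtracting their mean gives vectors of sup norm at most $2L$ with sum $0$. By Lemma 2.5, we can order these columns so that the sum $w_r$ of the first $r$ of them satisfies
$$\Big\|D(f+w_r)-\Big(1-\frac rm\Big)Df-\frac rm(-Dg)\Big\|_\infty\le2kL.$$
Hence $f+w_r\in W$ for every $r$.

List the opening, then the remaining columns (if any) in this order, and then the closing backwards. A head sum that ends inside the closing equals $N\mathbf 1$ minus a partial sum of the closing, so it also lies in $W$. Remark 3.2 completes the proof. $\square$

**Lemma 3.7.** *Let $S$ be $p$-fertile, where $pN\ge k^5\log^2N$, and let $x,x'\in S$. Take $\lfloor N/(4k)\rfloor$ independent exponential vectors. With probability at least $1-1/k$, two disjoint sets of them continue $x$ to an opening and $(x')^*$ to a closing.*

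*Proof.* Let $T=\lceil2k^3L\rceil\le13k^3\log N$. Since $N\ge k^5\log^2N$ and $k$ is large, we can form $2T$ disjoint groups, each of at least $N/(k^5\log N)$ vectors.

Start from $x\in S_0$. For $t=1,\dots,T$, add the first vector of the $t$-th group that takes the current sum into $S_t$. Given the earlier groups, no such vector exists with probability at most $\exp(-pN/(k^5\log N))\le1/N$. If all the steps succeed, we have an opening.

Do the same for $x'$ with the other $T$ groups, reversing the entries of their vectors. The total probability of failure is at most $2T/N\le1/k$. $\square$

It remains to find a fertile set of large volume. We use a thin tube around the mean of $\nu_s$.

**Lemma 3.8.** *Let $1\le s\le\log k$ and put*
$$z_i=s\sum_{l=i}^k\frac1l,\qquad h_i=\frac si+\Big(\frac si\Big)^{2/3},\qquad B=\{y\in W\mid |y_i-z_i|\le12h_i\text{ for all }i\}.$$
*Then:*

1. *$|h|\le4\omega$, and $\big||y|-sk\big|\le48\omega$ for $y\in B$.*
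2. *$\mathrm{Vol}(B)\ge Ve^{-60\omega}$.*
3. *$B$ is $Ve^{-252\omega}$-fertile, with $S_t=B+24th$.*

*Proof.* We have $\sum_{i\le k}(s/i)^{2/3}\le3\omega$ and $\sum_{i\le k}s/i\le s(1+\log k)\le\omega$. Since $|z|=sk$, the first claim follows.

For the second claim, divide $\{1,\dots,k\}$ into consecutive blocks, where the block that starts at $a$ is $\{a,\dots,a+\lfloor(a/s)^{2/3}\rfloor\}$ and the last block is cut off at $k$. Every index $i$ in this block satisfies $i\le2a$, so $h_a\le2h_i$. For the same reason, the sum of $(s/i)^{2/3}$ over an uncut block is at least $\frac12$. Hence there are at most $6\omega+1$ blocks.

Under (3) we have $y_i-z_i=\sum_{l\ge i}\xi_l$, where $\xi_l=s(E_l-1)/l$. The sum of the $\xi_l$ over the block that starts at $a$ has variance at most
$$\big(1+(a/s)^{2/3}\big)(s/a)^2\le h_a^2.$$
Reveal the blocks from right to left, and make two requirements of each:

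- All partial sums of its $\xi_l$, taken from its right end, have absolute value at most $3h_a$.
- Its total has sign opposite to the total of the blocks already revealed. Either sign is allowed if the latter is $0$.

By Kolmogorov's inequality and Lemma 2.4, both requirements hold with conditional probability at least $\frac1e-\frac19>\frac14$. Suppose they hold in every block. Since $h$ is decreasing, induction gives $|y_a-z_a|\le3h_a$ at the start $a$ of each block. Within that block, therefore, $|y_i-z_i|\le6h_a\le12h_i$. Thus $\nu_s(B)\ge4^{-6\omega-1}$. By (2) and the first claim,
$$\mathrm{Vol}(B)\ge Ve^{-48\omega}\,4^{-6\omega-1}\ge Ve^{-60\omega}.$$

For the third claim, note that $h\in W$ and $h_i-h_{i+1}\ge1/k^2$ for $i<k$. So $S_t\subseteq W$, and its elements have the required gaps. If $y\in S_t$ and $y'\in S_{t+1}$, then $0\le y'_i-y_i\le48h_i$ for all $i$. The density of $y+v$ is therefore at least $e^{-48|h|}\ge e^{-192\omega}$ on all of $S_{t+1}$, and this set has the same volume as $B$. $\square$

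We can now prove the main result.

**Theorem 3.9.** *Let $n_k=(k!)^2(2/\log k!)^k$ and $\kappa_k=k^{1/3}\log^{2/3}k$. For $k$ independent uniform points on $\Delta^n$, as $k\to\infty$:*

1. *$P_{k,n}\to0$ uniformly for $2\le n\le n_ke^{\kappa_k/100}$.*
2. *$P_{k,n}\to1$ uniformly for $n\ge n_ke^{200\kappa_k}$.*

*Proof.* Take $A=\frac12\log k!$ and $s=A/k$. Then $\omega/\kappa_k\to4^{-1/3}\in(0.6,0.65)$ and
$$n_kV=\frac{k!\,e^k}{k^k}\in[1,e\sqrt k\,].$$
So, for large $k$, we have $NV\le e^{\omega/50}$ in the first range and $NV\ge e^{300\omega}$ in the second.

*Part 1.* Suppose first that $2\le n\le k^4$. Two coordinates of a uniform point on $\Delta^n$ have density $n(n-1)(1-x-y)^{n-2}$ on the triangle $x,y\ge0$, $x+y\le1$. This is at most $2\varphi(x)\varphi(y)$, where $\varphi(x)=(n-1)(1-x)^{n-2}$ is a probability density on $[0,1]$. Hence two given columns are oppositely ordered with probability at most $2^k/k!$. By Remark 3.2,
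$$P_{k,n}\le N^22^k/k!=o(1).$$

Now let $n>k^4$. By Lemma 2.2, the probability that some column has norm at most $1$ is at most
$$4N/k!\le4e^{\omega/50}(es)^{-k}=o(1).$$
Assume that there is no such column, and that some relabelling gives $X_1\le_s\dots\le_sX_k$. Read the columns from the front until the norm of their sum first reaches the level $\beta$ of Lemma 3.4. Do the same from the back. Each of the two sequences has at most $\beta+1\le k^2$ terms, so they are disjoint.

The first sequence satisfies the condition in Lemma 3.4, and so does the second once the entries of its vectors are reversed. By Lemmas 2.2 and 3.4, two such sequences exist with probability at most
$$4\Big(\sum_{r\ge1}N^rq_r\Big)^2=o(1/k!).$$
Summing over the $k!$ orders of the points gives $P_{k,n}=o(1)$.

*Part 2.* Take three disjoint sets of $m=\lfloor N/(4k)\rfloor$ columns. By Lemma 3.6, it suffices to show that, with probability $1-o(1)$, these $3m$ columns contain a disjoint opening and closing after a suitable renumbering of the points. By Lemma 2.2, applied to the complementary event, we may assume that they are independent exponential vectors.

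Call a vector a *seed* if its decreasing rearrangement lies in the set $B$ of Lemma 3.8. By that lemma, the number of seeds in each of the first two sets is binomial with mean at least
$$m\,k!\,e^{-A-48\omega}\,\mathrm{Vol}(B)\ge\frac{NV}{5k}\,e^{-108\omega}\sqrt{k!}\ge2r,\qquad\text{where }r=\big\lceil k\sqrt{k!}\,\big\rceil.$$
So, with probability $1-o(1)$, both sets contain at least $r$ seeds. Keep the first $r$ in each.

Given all the rearrangements, the permutations that sort these seeds are independent and uniform. Each of the $r^2$ pairs consisting of one seed from each set is oppositely ordered with probability $1/k!$, and these events are pairwise independent. By Chebyshev's inequality, one of them occurs with probability at least $1-k!/r^2\ge1-k^{-2}$. After renumbering the points, such a pair has the form $x,(x')^*$ with $x,x'\in B$.

The set $B$ is $p$-fertile with $p=Ve^{-252\omega}$. The inequality $pN\ge k^5\log^2N$ holds at $N=e^{300\omega}/V$, where $pN=e^{48\omega}$ and $2\le\log N\le k^2$. It therefore holds for all larger $N$. The third set is independent of the first two, and its law is unchanged by renumbering the points. Applying Lemma 3.7 to it gives the opening and the closing. $\square$

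**Remark 3.10.** Given an infinite sequence of independent uniform points on $\Delta^n$, let $K_n$ be the largest $k$ for which some relabelling makes the first $k$ points pairwise comparable. This property is monotone in $k$, and $\log n_k\sim k\log k$. Hence Theorem 3.9 gives
$$K_n\,\frac{\log\log n}{\log n}\to1\quad\text{in probability as }n\to\infty.$$

## 4 First order stochastic dominance in a prescribed order

**Definition 4.1.** Let $Q_{k,n}$ be the probability that some relabelling gives $X_1\le_sX_2\le_s\dots\le_sX_k$.

By Remark 3.2, this event requires one decreasing and one increasing column. We show that asymptotically nothing more is needed, because a typical decreasing column can be continued to an opening.

**Lemma 4.2.** *There is a $(1.1^k/k!)$-fertile set $S\subseteq W$ with $\nu_1(S)\to1$ as $k\to\infty$.*

*Proof.* Take $z,h,B,V,\omega$ with $s=2$, and let
$$S=\{x\in W\mid |x|\ge\tfrac34k,\ \ x_i\le z_i+\tfrac14\text{ for all }i\}.$$
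Under $\nu_1$, the norm $|x|$ is a sum of $k$ independent exponential variables of mean $1$. So the first condition holds with probability $1-o(1)$.

By (3), $x_i-z_i/2=\sum_{l\ge i}(E_l-1)/l$. By Kolmogorov's inequality, with probability $1-o(1)$ this is at most $\frac14$ for all $i\ge\sqrt k$, and at most $\frac12\log k$ for all $i$. Since $z_i/2\ge\frac12\log k$ for $i<\sqrt k$, we get $\nu_1(S)\to1$.

For $t\ge1$ put $S_t=B+24th+\frac14\mathbf 1$. By Lemma 3.8, these sets have the required gaps, and each step from $S_t$ to $S_{t+1}$ has probability at least $Ve^{-252\omega}\ge1.1^k/k!$.

It remains to check the first step. If $x\in S$ and $y\in S_1$, then $y\ge x$ entrywise and $|y-x|\le\frac32k+144\omega$. As $\omega=O(k^{1/3})$, it follows that
$$P[x+v\in S_1]\ge Ve^{-3k/2-204\omega}=\frac{(2/\sqrt e\,)^k\,e^{-204\omega}}{k!}\ge\frac{1.1^k}{k!}.\qquad\square$$

**Theorem 4.3.** *For $k$ independent uniform points on $\Delta^n$, if $k\to\infty$ and $n/k!\to\lambda\in[0,\infty]$, then*
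$$Q_{k,n}\to(1-e^{-\lambda})^2.$$

*Proof.* A given column is decreasing with probability $1/k!$, so $Q_{k,n}\le N/k!$. This settles the case $\lambda=0$.

Let $\lambda>0$. Fix $0<\Lambda<\infty$ and put $m=\min\{N,\lfloor\Lambda k!\rfloor\}$. Let $U$ and $U'$ count the decreasing and the increasing columns among the first $m$.

For fixed $M$, the probability that $M$ given columns have given orders is $(1+o(1))(k!)^{-M}$. The upper bound follows from Lemma 2.2. For the lower bound, restrict to the event that all their entries are at most $k$. On this event the ratio (1) is $1+O(k^2/N)$ in each of the $k$ rows. For exponential vectors, the event has probability $1-o(1)$ and is independent of the orders.

The joint factorial moments of $(U,U')$ therefore converge to those of two independent Poisson variables of mean $\min\{\lambda,\Lambda\}$. Hence
$$P[U\ge1,\ U'\ge1]\to\big(1-e^{-\min\{\lambda,\Lambda\}}\big)^2.\tag{5}$$
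For finite $\lambda$, taking $\Lambda>\lambda$ gives $\limsup Q_{k,n}\le(1-e^{-\lambda})^2$.

For the lower bound, fix $\lfloor N/(4k)\rfloor$ further outcomes for each ordered pair $j\ne j'$ among the first $m$ outcomes. Call the pair *bad* if $v_j$ is decreasing and $v_{j'}$ is increasing, but the further columns do not continue them to a disjoint opening and closing.

Since $N/k!$ is bounded away from $0$, Lemma 3.7 applies to the set $S$ of Lemma 4.2. Conditioned on being decreasing, an exponential vector has law $\nu_1$. So, by Lemma 2.2, the expected number of bad pairs is at most
$$\frac{4m^2}{(k!)^2}\Big(2\big(1-\nu_1(S)\big)+\frac1k\Big)=o(1).$$
By Lemma 3.6, $Q_{k,n}\ge P[U\ge1,\ U'\ge1]-o(1)$. Now use (5) and let $\Lambda\to\infty$. $\square$

## 5 Monotone likelihood ratio

**Definition 5.1.** Let $x,x'\in\Delta^n$ have positive coordinates.

1. In the **monotone likelihood ratio order**, $x\le_rx'$ if $x'_j/x_j$ is nondecreasing in $j$.
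2. In the **hazard rate order**, $x\le_{hr}x'$ if $R_j=\sum_{l\ge j}x'_l\big/\sum_{l\ge j}x_l$ is nondecreasing in $j$.

Sorting the ratios $x'_j/x_j$ makes two such points comparable in both orders. In contrast to Remark 3.10, a third point can rarely be added.

**Theorem 5.2.** *Let $k\ge3$. The probability that some relabelling makes $k$ independent uniform points on $\Delta^n$ pairwise comparable is at most*
$$\frac{3\cdot8^{n+1}}{(n+1)!}\quad\text{for }\le_r,\qquad\text{and at most}\qquad\frac{12}{(n+1)(n+2)}\quad\text{for }\le_{hr}.$$

*Proof.* It suffices to take $k=3$. Write $X_{i,j}=E_{i,j}/\sum_lE_{i,l}$, where the $E_{i,j}$ are independent exponential variables of mean $1$.

If $X_2$ is the middle point of a $\le_r$-chain, then the sequences $a_j=E_{1,j}/E_{2,j}$ and $b_j=E_{3,j}/E_{2,j}$ are oppositely ordered. This condition does not depend on the labelling. The pairs $(a_j,b_j)$ are independent, with density
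$$\frac2{(1+a+b)^3}\le8\psi(a)\psi(b),$$
where $\psi(a)=\frac12(1+a)^{-3/2}$ is a probability density on $(0,\infty)$. So the condition has probability at most $8^N/N!$. There are three choices of the middle point, which gives the first bound.

For the second bound, note that $R_j$ is a weighted mean of $x'_j/x_j$ and $R_{j+1}$. Thus $x\le_{hr}x'$ implies $x'_j/x_j\le R_{j+1}\le R_n=x'_n/x_n$ for $j<n$. If a relabelling gives $X_1\le_{hr}X_2\le_{hr}X_3$, then one outcome maximizes both $E_{2,j}/E_{1,j}$ and $E_{3,j}/E_{2,j}$. Equivalently, one of the $N$ independent uniform points
$$Y_j=\frac{(E_{3,j},E_{2,j},E_{1,j})}{E_{1,j}+E_{2,j}+E_{3,j}}\in\Delta^2$$
lies below all the others in $\le_r$.

By [5, Section 4], $P[Y_j\ge_ra]=a_0\cdot\frac{a_1}{a_1+a_2}$ for $a$ in the interior of $\Delta^2$. For uniform $a$ the two factors are independent, and their $n$-th moments are $\frac2{(n+1)(n+2)}$ and $\frac1{n+1}$. Summing over the $n+1$ outcomes and the six orders of the points gives the second bound. $\square$
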